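# Choosing Independent Measurements: Minimizing the Bayes Error to Within a Factor of $1+\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learner who must predict a binary label after observing only $k$ of $n$ features, which are independent given the label and have known distributions. It has been known for over fifty years that the best $k$ features need not be the $k$ individually best ones. We study how closely an efficient algorithm can approach the best subset. The optimal Bayes error is typically exponentially small in $k$, so we ask for a multiplicative guarantee.

We give a deterministic algorithm that finds a subset whose Bayes error is at most $1+\epsilon$ times the optimum, for arbitrary finite alphabets and feature costs. It runs in time $2^{\mathrm{poly}(W/\epsilon)}\,\mathrm{poly}(N)$, where $N$ is the input length and $W$ bounds the log-likelihood ratios and the log prior odds. We also show that neither parameter can be removed from the exponent unless P = NP. The problem is strongly NP-hard and has no FPTAS, even for binary features with $W=7$. Without a bound on $W$, it is NP-hard to approximate within $2^{N^{1-\gamma}}$ for every $\gamma>0$.

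## 1 Introduction

Consider the following *measurement selection problem*. A physician wants to diagnose a condition, and has $n$ tests available but can afford only a few. The statistics of each test are known, and the outcomes are independent given the patient's true condition (the naive Bayes model). The chosen tests will be combined by the optimal decision rule. Which tests should be ordered?

One difficulty is that ranking the tests by accuracy does not work. Elashoff, Elashoff and Goldman (1967), Toussaint (1971) and Cover (1974) showed that, even for independent binary tests, the best pair need not be the two best tests, and need not contain the best one.

A second difficulty is scale. The error usually falls exponentially with the number of tests. An additive guarantee of $0.01$ does not distinguish a panel that errs once in a thousand cases from one that errs once in a billion. We therefore ask whether one can efficiently find a panel whose error is within a *factor* $1+\epsilon$ of the best possible, without exceeding the budget.

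### 1.1 Our Results

Our main result (Theorem 4.5) is that this can be done in time $2^{\mathrm{poly}(W/\epsilon)}\mathrm{poly}(N)$. For bounded likelihood ratios and prior odds, this is an efficient polynomial-time approximation scheme: the degree of the polynomial does not depend on $\epsilon$. For a model fitted to data with add-one smoothing, $W$ is logarithmic in the size of the data, and the time is quasi-polynomial for fixed $\epsilon$.

The algorithm rests on a structural property. The Bayes error is the Chernoff bound times a correction, which is an integral of a characteristic function. We show that the frequencies contributing to this integral lie near the multiples of a single number, and that a few additive statistics certify this. A dynamic program then matches these statistics.

We then show that both exponential dependences are needed, unless P = NP. The classical problem, with binary features, equal priors and unit costs, is strongly NP-hard and has no fully polynomial scheme (Theorem 5.1). With ternary features and unbounded likelihood ratios, even an almost exponential factor is out of reach (Theorem 5.2).

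### 1.2 Related Work

For dependent features, Cover and Van Campenhout (1977) showed that every monotone ordering of the subsets by error can occur; see also Devroye, Györfi and Lugosi (1996, Chapter 32). This does not address the complexity of the independent case. Frank, Geiger and Yakhini (2003) note that no efficient method is known for independent Gaussian features, and use branch and bound. We treat finite alphabets.

Closest to our work is Krause and Guestrin (2009). They show that in naive Bayes models, computing the value of information is #P-complete and exact subset selection is PP-hard. Zheng, Cheng, Maniu and Mo (2015) prove hardness of exact selection in crowdsourcing. These results come from the difficulty of evaluating one subset exactly. They do not rule out approximation, since one subset is easy to evaluate approximately (compare Feng, Liu and Liu, 2024).

On the algorithmic side, submodularity gives $(1-1/e)$-approximations for other objectives, namely mutual information (Krause and Guestrin, 2005) and AUC (Chen et al., 2021). Li and Deshpande (2011) and Li and Yuan (2013) give additive schemes for expected utilities of independent sums, the former by tracking exponential moments in a dynamic program. None of these bounds the ratio to an exponentially small Bayes error, and we know of no earlier scheme that does.

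We use several known techniques. Tilting, and the role of lattices in the correction term, go back to Chernoff (1952) and Bahadur and Rao (1960). The subadditivity in Lemma 3.2 is the device of Halász (1977). Diakonikolas, Kane and Stewart (2016) use the sparsity of the Fourier transform to cover sums of independent *integer* variables; our variables are real, so the lattice is unknown and depends on the subset. Blum, Stangl and Vakilian (2022) optimize a screening pipeline by a dynamic program over the rounded logarithms of two products of per-test rates. We round products in the same way, and add a grouping step that keeps the number of products out of the exponent of $n$. The Sidon-set encoding in Theorem 5.2 follows Caprara, Carvalho, Lodi and Woeginger (2014).

### 1.3 Roadmap

Section 2 gives the model and two examples. Section 3 reduces the problem to matching characteristic functions. Section 4 proves the structural property and gives the algorithm. Section 5 states the hardness results. Some proofs are deferred to the appendices.

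## 2 Preliminaries

### 2.1 Definitions

The label is $1$ with probability $\pi_1$ and $0$ with probability $\pi_0$. Feature $j\in[n]$ has a cost $c_j\ge0$ and takes finitely many values. Its distribution is $P_j$ given label $1$ and $Q_j$ given label $0$, and the features are independent given the label. All numbers are rational, and $N$ is the input length. For $S\subseteq[n]$, we write $P_S,Q_S$ for the product distributions, and $a(S)=\sum_{j\in S}a_j$ for any quantities $a_j$.

**Definition 2.1 (Bayes Error).** The error of the optimal rule that observes $S$ is
$$\mathrm{err}(S)=\sum_x\min\{\pi_1P_S(x),\ \pi_0Q_S(x)\}.$$
Adding a feature never increases it.

**Definition 2.2 (Evidence Bound).** Let $\theta=\ln(\pi_1/\pi_0)$ and $\ell_j(x)=\ln(P_j(x)/Q_j(x))$. Then $W$ is the least positive integer that bounds $|\theta|$ and all $|\ell_j(x)|$. We assume $W<\infty$ in Sections 3 and 4.

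### 2.2 Formal Problem Statement and Illustrative Examples

Given a budget $B$, let $\mathrm{OPT}=\min\{\mathrm{err}(S):c(S)\le B\}$. Given $\epsilon\in(0,1]$, the goal is to find $S$ with $c(S)\le B$ and $\mathrm{err}(S)\le(1+\epsilon)\mathrm{OPT}$. Unit costs and $B=k$ give the classical problem.

**The best pair can avoid the best test.** This example is of the kind given by Toussaint and Cover. Take equal priors. Test $T_1$ reports the wrong label with probability $0.2$. Test $T_2$ fires on half of the positives and on no negatives, so its error is $0.25$. Two independent copies of $T_1$ have error $0.2$, one test of each kind has error $0.15$, and two copies of $T_2$ have error $0.125$.

**Arithmetic effects do not fade.** Suppose each test is wrong with probability $p<1/2$ and the priors are equal. Then $2m$ tests have exactly the error of $2m-1$ tests, although the Chernoff bound drops by the factor $2\sqrt{p(1-p)}$. So the correction to that bound oscillates by a constant factor however large $m$ is. A $(1+\epsilon)$-approximation has to account for such oscillations.

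## 3 From Bayes Error to Characteristic Functions

Fix a *tilt* $s\in(0,1)$ and let $Z_j(s)=\sum_xP_j(x)^sQ_j(x)^{1-s}$. In Sections 3 and 4, the features are drawn independently from the distributions $P_j^sQ_j^{1-s}/Z_j(s)$. Define
$$X_j=\ell_j/W\in[-1,1],\qquad X_S=\sum_{j\in S}X_j,\qquad \sigma_S^2=\mathrm{Var}\,X_S,\qquad \tau_S=1+\sigma_S .$$
Let $C_S=\pi_1^s\pi_0^{1-s}\prod_{j\in S}Z_j(s)$ be the Chernoff bound, and let $\psi(x)=\min\{e^{(1-s)x},e^{-sx}\}$. Factoring $(\pi_1P_S)^s(\pi_0Q_S)^{1-s}$ out of each term of Definition 2.1 gives
$$\mathrm{err}(S)=C_S\cdot\mathbb E\,\psi(\theta+WX_S).\tag{1}$$
Note that $e^{-|x|}\le\psi(x)\le1$ and that $\ln\psi$ is $1$-Lipschitz.

Let $\mathcal T$ be the set of multiples of $1/(4nW^2)$ in $[\frac1{4W},1-\frac1{4W}]$.

**Lemma 3.1 (A Good Tilt).** *For every $S$ there is $s\in\mathcal T$ with $\mathbb E\,\psi(\theta+WX_S)\ge e^{-43W}/\tau_S$.*

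We call such a tilt *good for $S$*. The proof is deferred to Appendix A.

**Remark 1.** As a warm-up, consider the familiar method of minimizing the Chernoff bound. With unit costs, we try each $s\in\mathcal T$, take the $k$ features with smallest $Z_j(s)$, and keep the smallest bound. By (1) and Lemma 3.1, this is an $e^{43W}(1+\sqrt k)$-approximation.

To do better we must control the second factor in (1). Let
$$\phi_j(t)=\mathbb Ee^{itX_j},\qquad \Phi_S(t)=\prod_{j\in S}\phi_j(t),\qquad \Delta_S(t)=\Big(\sum_{j\in S}(1-|\phi_j(t)|^2)\Big)^{1/2}.$$

**Lemma 3.2.** *For every $S$:*

1. *$\Delta_S$ is even, subadditive and $\sigma_S$-Lipschitz.*
2. *$\Delta_S(t)\ge\sigma_S|t|/2$ for $|t|\le1$.*
3. *$|\Phi_S(t)|\le e^{-\Delta_S(t)^2/2}$.*
4. *$\int_I|\Phi_S|^{1/2}\le16/\tau_S$ for every interval $I$ of length $1$.*

*Proof.* Let $\xi_j\in[-2,2]$ be the difference of two independent copies of $X_j$. Then
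$$\Delta_S(t)^2=\sum_{j\in S}\mathbb E[1-\cos t\xi_j]=\tfrac12\sum_{j\in S}\mathbb E|e^{it\xi_j}-1|^2 .$$
Subadditivity follows from $|e^{i(a+b)}-1|\le|e^{ia}-1|+|e^{ib}-1|$ and Minkowski's inequality. Since $1-\cos x\le x^2/2$, we have $\Delta_S(t)\le\sigma_S|t|$, which completes part 1. Part 2 follows from $1-\cos x\ge x^2/4$ on $[-2,2]$, and part 3 from $1-x\le e^{-x}$.

For part 4, let $t_0$ minimize $\Delta_S$ on the closure of $I$. For $t\in I$ we get $\Delta_S(t)\ge\Delta_S(t-t_0)/2\ge\sigma_S|t-t_0|/4$. By part 3 the integral is at most $\min\{1,8\sqrt\pi/\sigma_S\}\le16/\tau_S$. ∎

From now on let $\rho=\epsilon/10$ and $M=\lceil C_0(W/\epsilon)^2\rceil$, where $C_0\ge1000$ is a sufficiently large absolute constant.

**Definition 3.1 (Matching).** At a given tilt, $S$ *matches* $S^*$ if $C_S\le e^\rho C_{S^*}$, $\tau_S\ge\tau_{S^*}/2$, and $|\Phi_S(t)-\Phi_{S^*}(t)|\le2^{-M}$ for all $|t|\le M$.

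The accuracy required here does not depend on $n$, although the correction term can be as small as $1/\sqrt n$.

**Lemma 3.3 (Matching Preserves the Error).** *If $S$ matches $S^*$ at a tilt that is good for $S^*$, then $\mathrm{err}(S)\le e^{4\rho}\,\mathrm{err}(S^*)$.*

*Proof.* Let $U$ be an independent standard normal variable. For a set $A$, put $I_A=\mathbb E\psi(\theta+WX_A)$ and $\tilde I_A=\mathbb E\psi(\theta+WX_A+\rho U)$. For $\rho\le0.1$ we have $\mathbb Ee^{-\rho|U|}\ge e^{-\rho}$ and $\mathbb Ee^{\rho|U|}\le e^\rho$. As $\ln\psi$ is $1$-Lipschitz, $e^{-\rho}I_A\le\tilde I_A\le e^\rho I_A$.

The Fourier transform of $\psi$ has modulus at most $\int\psi=1/(s(1-s))\le16W/3$. So Fourier inversion gives $\tilde I_A=\int K(t)\Phi_A(t)\,dt$, where $K$ does not depend on $A$ and $|K(t)|\le e^{-\rho^2t^2/(2W^2)}$. In particular, $|K(t)|\le e^{-|t|}$ for $|t|\ge M$. Next,
$$|\Phi_S-\Phi_{S^*}|\le|\Phi_S-\Phi_{S^*}|^{1/2}\big(|\Phi_S|^{1/2}+|\Phi_{S^*}|^{1/2}\big).$$
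Applying Lemma 3.2(4) on each interval between consecutive integers,
$$|\tilde I_S-\tilde I_{S^*}|\le\frac{48}{\tau_{S^*}}\Big(2M2^{-M/2}+2\sqrt2\sum_{m\ge M}e^{-m}\Big)\le\frac{\rho\, e^{-43W}}{\tau_{S^*}}\le\rho I_{S^*}.$$
The middle step holds for large $C_0$, and the last holds because the tilt is good. Hence $I_S\le e^\rho(e^\rho+\rho)I_{S^*}\le e^{3\rho}I_{S^*}$. Now apply (1). ∎

## 4 Minimizing the Bayes Error Subject to a Budget

**High-level Description of Algorithm.** We build a list that contains, for every $S^*$, a matching set that costs no more. The function $\Phi_{S^*}$ varies on the scale $1/\tau_{S^*}$, so a uniform grid of frequencies would have too many points to track. We instead guess where its peaks are and track it only there. We must also make sure that the set we find has no other peaks.

### 4.1 The Structure of the Peaks

Call $t$ a *peak frequency* of $S$ if $|t|\le M$ and $\Delta_S(t)\le M$. At all other points of $[-M,M]$ we have $|\Phi_S|\le e^{-M^2/2}$.

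**Definition 4.1 (Rough Agreement).** For a finite set $G\subset\mathbb R$, we say that $S$ *roughly agrees* with $S^*$ on $G$ if
$$|\sigma_S-\sigma_{S^*}|\le\tfrac14(1+\sigma_{S^*})\quad\text{and}\quad|\Delta_S(t)-\Delta_{S^*}(t)|\le\tfrac14(1+\Delta_{S^*}(t))\ \text{ for all }t\in G.$$

**Lemma 4.1 (Peaks Lie Near One Progression).** *In time $\mathrm{poly}(n,M)$ one can list triples $(\tau,\omega,G)$ with $|G|\le\mathrm{poly}(M)$ such that, for every tilt and every $S^*$, some triple satisfies:*

1. *$\tau=\lceil\tau_{S^*}\rceil$ and $\Delta_{S^*}(\omega)\le M^{12}$.*
2. *If $S$ roughly agrees with $S^*$ on $G$, then every peak frequency of $S$ equals $m\omega+u/\tau$ for some $m\in\mathbb Z$ and $u\in\mathbb R$ with $|m|,|u|\le M^{12}$.*

*Proof.* Write $\sigma=\sigma_{S^*}$, $\Delta=\Delta_{S^*}$ and $\tau=\lceil1+\sigma\rceil$. If $\sigma\le M^{10}$, take $\omega=0$ and $G=\emptyset$.

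Now assume $\sigma>M^{10}$. Rough agreement then implies $\tau/4\le\sigma_S\le2\tau$. By Lemma 3.2(2), a peak frequency of $S$ with $|t|\le1$ satisfies $|t|\le8M/\tau$, so it has the required form with $m=0$.

Let $\nu$ minimize $\Delta$ over the multiples of $1/\tau$ in $[1,M]$, and let $\kappa=\lceil\Delta(\nu)\rceil$. Since $\Delta$ is $\tau$-Lipschitz, $\Delta(t)\ge\kappa-2$ whenever $1\le|t|\le M$. Put $\bar\kappa=\max\{\kappa,M\}$ and
$$F=\{a/b:\ a,b\in\mathbb Z,\ 1\le b\le M,\ |a|\le2M^2\}.$$
Our set $G$ will contain $\nu$, so $\Delta_S(\nu)\le2\bar\kappa$.

Let $t$ be a peak frequency of $S$. By Dirichlet's approximation theorem there are integers $a$ and $1\le b\le M$ with $|bt-a\nu|\le\nu/M\le1$, and hence $|a|\le2M^2$. Lemma 3.2 gives
$$\tfrac\tau8|bt-a\nu|\le\Delta_S(bt-a\nu)\le b\Delta_S(t)+|a|\Delta_S(\nu)\le5M^2\bar\kappa .$$
Therefore
$$|t-f\nu|\le M^3\bar\kappa/\tau\quad\text{for some }f\in F.\tag{2}$$

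**Case 1: $\kappa>20M$.** Take $\omega=0$ and
$$G=\{f\nu+z\kappa/(20\tau):\ f\in F,\ z\in\mathbb Z,\ |z|\le20M^3\}.$$
Suppose $S$ has a peak frequency $t$ with $|t|>1$. By (2), some $t'\in G$ is within $\kappa/(20\tau)$ of $t$. Then $\Delta(t')\ge\kappa-2-\kappa/20\ge0.9\kappa$, so $\Delta_S(t')\ge0.45\kappa$. Since $\Delta_S$ is $2\tau$-Lipschitz, $\Delta_S(t)\ge0.35\kappa>M$, a contradiction.

**Case 2: $\kappa\le20M$.** Take $G=\{f\nu:f\in F\}$, and let $F_0=\{f\in F:\Delta(f\nu)\le M^5\}$. In (2) we now have $|t-f\nu|\le20M^4/\tau$. Thus $\Delta_S(f\nu)\le M+40M^4$, and rough agreement forces $f\in F_0$. It remains to find a small common denominator for $F_0$.

Consider any subset of $F_0$, and let $q$ be the least common multiple of its reduced denominators. The subset generates the group $\frac1q\mathbb Z/\mathbb Z$, which has order $q$. So $1/q$ is a sum of fewer than $q$ members of the subset (with repetition) and an integer of absolute value at most $2M^2q$. By subadditivity,
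$$\Delta(\nu/q)\le qM^5+2M^2q\cdot20M\le2qM^5.\tag{3}$$
Suppose the common denominator of $F_0$ exceeds $M$. Adding fractions one at a time, we find a subset with $M<q\le M^2$. Then $\nu/q\le1$, so $\Delta(\nu/q)\ge\sigma/(2M^2)$. With (3) this gives $\sigma\le4M^9$, a contradiction.

Hence $F_0$ has common denominator $q\le M$. Take $\omega=\nu/q$. Then $\Delta(\omega)\le2M^6$ by (3), and each $f\nu$ with $f\in F_0$ equals $m\omega$ for an integer $|m|\le2M^3$.

In every case the triple is determined by $\tau,\nu,\kappa,q$, each of which has $\mathrm{poly}(n,M)$ possible values. ∎

### 4.2 An Approximation Scheme

The next lemma tracks three signed sums to additive accuracy and many nonnegative sums to relative accuracy.

**Lemma 4.2 (DP Lemma).** *Suppose item $j\in[n]$ has cost $c_j$ and rational vectors $a_j\in[-R,R]^3$ and $y_j\in[0,R]^J$, where $R,J\ge2$. Let $\delta\in(0,1/2]$. In time $(J/\delta)^{O(J^2)}$ times a polynomial in $R$ and the input length, one can compute a list of sets with the following property. For every $S^*$, some listed $S$ has $c(S)\le c(S^*)$,*
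$$\|a(S)-a(S^*)\|_\infty\le\delta,\quad\text{and}\quad|y(S)_r-y(S^*)_r|\le\delta\,(1+y(S^*)_r)\ \text{ for all }r\in[J].$$

*Proof.* For each $r$, guess the power of two $b_r$ with $1+y(S^*)_r\le b_r<2(1+y(S^*)_r)$. The number of guesses is $O(\log nR)^J\le2^{O(J^2)}nR$. Let $x_j=(y_{jr}/b_r)_{r\in[J]}$, and call $\mu_j=\|x_j\|_1$ the *mass* of item $j$. Then $\mu(S^*)\le J$.

Let $\eta=1/\lceil2(J+3)/\delta\rceil$. The *type* of $j$ is the vector $x_j/\mu_j$ with its entries rounded down to multiples of $\eta$ (or $0$ if $\mu_j=0$). There are at most $H=(1+1/\eta)^J$ types. Round $\mu_j$ down to a multiple $\tilde\mu_j$ of $\eta/n$. Round the entries of $a_j$ down to multiples of $\delta/n$, obtaining $\tilde a_j$.

For a set $S$ and a type $z$, let $\hat\mu_z(S)$ be the total of $\tilde\mu_j$ over the items of type $z$ in $S$, rounded down to a multiple of $\eta/H$. Put $\hat x(S)=\sum_z\hat\mu_z(S)\,z$. If $\tilde\mu(S)\le J$, then $\mu(S)\le J+1$, and each entry of $x(S)-\hat x(S)$ lies between $0$ and
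$$\eta\,\mu(S)+\eta+\eta\le\delta/2 .$$
The three terms come from rounding the directions, the masses, and the totals per type. So any $S$ with the same values of $(\tilde a,\tilde\mu,\hat x)$ as $S^*$ meets the accuracy requirements.

*Solving the DP.* Process the items in order of type. The state of a partial set consists of $\tilde a$, $\tilde\mu$, the contribution to $\hat x$ of the completed types, and the total of $\tilde\mu_j$ within the current type. The next state depends only on the current state and on whether the next item is taken. We discard states with $\tilde\mu>J$ and store a cheapest set for each remaining state. By induction, the state of each prefix of $S^*$ is stored with a set of no greater cost.

The contribution to $\hat x$ takes at most $(1+JH/\eta^2)^J=(J/\delta)^{O(J^2)}$ values. The other five numbers take $\mathrm{poly}(n,R,J/\delta)$ values. This gives the running time. ∎

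**Lemma 4.3 (A List of Matches).** *For each $s\in\mathcal T$, in time $2^{\mathrm{poly}(M)}\mathrm{poly}(N)$ one can compute a list of sets such that every $S^*$ is matched by a listed $S$ with $c(S)\le c(S^*)$.*

*Proof.* We run the following construction for every triple of Lemma 4.1, and analyze the triple $(\tau,\omega,G)$ that works for $S^*$. Let $\delta=16^{-M}$. A *node* is a pair $(m,u)$ with $m\in\mathbb Z$, $u\in\frac1{8M}\mathbb Z$, $|m|\le M^{12}$ and $|u|\le M^{12}+1$. It stands for the frequency $m\omega+u/\tau$.

**Separating the phases.** The arguments of the numbers $\phi_j(t)$ can add up to order $n$, so relative accuracy is not enough for them. We show that two signed sums account for the large part of the phase at all nodes. Choose a rational $\alpha_j\in[-4,4]$ such that $\phi_j(\omega)e^{-i\alpha_j}$ is within $1/n$ of $|\phi_j(\omega)|$. For each node, define
$$\chi_j=\phi_j(m\omega+u/\tau)\,\exp\big(-i(m\alpha_j+u\,\mathbb EX_j/\tau)\big).$$

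**Claim 4.4.** *At every node, $\sum_{j\in S^*}|\chi_j-1|\le M^{49}$.*

The claim is proved in Appendix A. For each node, choose nonnegative rationals $h_j,h_j^+,h_j^-$ of size $O(M+\log n)$ such that
$$\big|\chi_j-e^{-h_j+i(h_j^+-h_j^-)}\big|\le\delta/n\quad\text{and}\quad h_j^++h_j^-\le4|\chi_j-1|+1/n .$$
To find them, take the principal logarithm of a nearby nonzero point of the unit disc, and use $|\arg z|\le\pi|z-1|$.

**Running the DP.** Apply Lemma 4.2 with $a_j=(\ln Z_j(s),\mathbb EX_j,\alpha_j)$. The nonnegative coordinates are $\mathrm{Var}\,X_j$, the numbers $1-|\phi_j(t)|^2$ for $t\in G$, and $h_j,h_j^+,h_j^-$ for every node. We compute each coordinate to within $\delta/(10n)$ and run the lemma with $\delta/2$, so its guarantee holds with $\delta$ for the exact values. Since $J=\mathrm{poly}(M)$, the running time is as stated.

Let $S$ be the set that the lemma provides for $S^*$. Then $C_S\le e^\delta C_{S^*}$. Also, $|y-y^*|\le\delta(1+y^*)$ implies $|\sqrt y-\sqrt{y^*}|\le\sqrt\delta(1+\sqrt{y^*})$. So $S$ roughly agrees with $S^*$ on $G$, and in particular $\tau_S\ge\tau_{S^*}/2$ and $\sigma_S\le2\tau$.

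**Accuracy at the nodes.** Fix a node. For $A\in\{S,S^*\}$, the value of $\Phi_A$ there is within $\delta$ of
$$\exp\Big(-h(A)+i\big(h^+(A)-h^-(A)+m\,\alpha(A)+u\,\mathbb EX_A/\tau\big)\Big),$$
because all the factors involved have modulus at most $1$. For $S$ and $S^*$, the moduli of these expressions differ by at most $\sup_{y\ge0}\delta(1+y)e^{-y+\delta(1+y)}\le2\delta$. By Claim 4.4, their phases differ by at most $\delta(3+4M^{49}+|m|+|u|)$. Hence $|\Phi_S-\Phi_{S^*}|\le M^{50}\delta$ at every node.

**Accuracy between the nodes.** Let $\bar x=\mathbb EX_{S^*}$ and $g(t)=e^{-i\bar xt}(\Phi_S(t)-\Phi_{S^*}(t))$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we get for $A\in\{S,S^*\}$
$$\mathbb E\exp\Big(\frac{|X_A-\bar x|}{2\tau}\Big)\le2\exp\Big(\frac\delta2+\frac{\sigma_A^2}{4\tau^2}\Big)\le6 .$$
Thus $\mathbb E|X_A-\bar x|^M\le6\,M!\,(2\tau)^M$, and so $|g^{(M)}|\le12\,M!\,(2\tau)^M$ everywhere.

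Let $t$ be a peak frequency of $S$ or of $S^*$. Both sets roughly agree with $S^*$ on $G$, so Lemma 4.1 gives $t=m\omega+u/\tau$ with $|m|,|u|\le M^{12}$. Choose $M$ consecutive nodes with this value of $m$ whose span contains $t$. The span has length less than $1/(8\tau)$.

Interpolate the real and imaginary parts of $g$ at these nodes. Each Lagrange remainder is at most $12(2\tau)^M(8\tau)^{-M}=12\cdot4^{-M}$. Within the span of $M$ equally spaced nodes, the $r$th Lagrange basis polynomial is at most $\binom{M-1}{r}$ in absolute value. So each interpolant is at most $2^MM^{50}\delta\le4^{-M}$ in absolute value. Hence $|g(t)|\le26\cdot4^{-M}\le2^{-M}$.

At every other $t\in[-M,M]$ we have $|g(t)|\le2e^{-M^2/2}\le2^{-M}$. So $S$ matches $S^*$. ∎

**Theorem 4.5 (Approximation Scheme for the Bayes Error).** *There is a deterministic algorithm that runs in time $2^{\mathrm{poly}(W/\epsilon)}\mathrm{poly}(N)$ and returns $S$ with $c(S)\le B$ and $\mathrm{err}(S)\le(1+\epsilon)\mathrm{OPT}$.*

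*Proof.* Take the union of the lists of Lemma 4.3 over all $s\in\mathcal T$. By Lemmas 3.1 and 3.3, it contains a set within the budget whose error is at most $e^{4\rho}\mathrm{OPT}$.

To compare the listed sets, write $\mathrm{err}(S)=\pi_0\,\mathbb E_{Q_S}\min\{1,e^{\theta+\sum_{j\in S}\ell_j}\}$. Round each $\ell_j$ to a multiple of $\rho/(2n)$ and compute the distribution of the rounded sum by convolution. This estimates $\mathrm{err}(S)$ within a factor $e^{\rho}$ in time $\mathrm{poly}(N,W/\epsilon)$. Among the listed sets within the budget, return the one with the smallest estimate. Its error is at most $e^{6\rho}\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$. ∎

**Remark 2 (All Budgets at Once).** The list does not depend on $B$, so it approximates the whole trade-off between cost and error. For any attainable error target, it contains a set that meets the target up to a factor $1+\epsilon$ and costs no more than the cheapest set that meets it exactly.

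## 5 Limits of Approximation

We now ask whether either parameter can be removed from the exponent. Both proofs are deferred to Appendix B.

**Theorem 5.1 (No FPTAS for Binary Features).** *Finding a best set of $k$ features is strongly NP-hard, even for binary features, equal priors and $W=7$. On these instances there is no $(1+\epsilon)$-approximation in time $\mathrm{poly}(N,1/\epsilon)$ unless P = NP.*

**Theorem 5.2 (Unbounded Likelihood Ratios).** *Fix $\gamma>0$. For ternary features, equal priors and unit costs, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2^{N^{1-\gamma}}$. A factor of $2$ remains NP-hard when $W$ is finite and polynomial in $n$.*

Both reductions have polynomial size. So under the Exponential Time Hypothesis there is a constant $c>0$ that rules out time $2^{\epsilon^{-c}}\mathrm{poly}(N)$ for $W=7$, and time $2^{W^c}\mathrm{poly}(N)$ for $\epsilon=1$. Under that hypothesis, Theorem 4.5 is optimal up to the degrees of its polynomials.

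## 6 Conclusions

When each feature carries bounded evidence, the best subset of independent measurements is hard to find exactly, but its error can be approached to any fixed relative accuracy in polynomial time. Without such a bound, no useful multiplicative guarantee is possible in general.

We have not optimized the exponents, and the algorithm is not practical as written. Two intermediate cases remain open. For $W=\Theta(\log N)$, we do not know whether quasi-polynomial time can be improved to polynomial time. For binary features with unbounded likelihood ratios, we rule out a fully polynomial scheme but not a polynomial-time one.

## A Proofs from Sections 3 and 4

**Proof of Lemma 3.1.** Let $L=WX_S$ and $g(s)=\sum_{j\in S}\ln Z_j(s)$. Then $g(0)=g(1)=0$. The first three derivatives of $g$ are the mean, variance and third central moment of $L$ at tilt $s$. These add over features, so $g''\le nW^2$ and $|g'''|\le2Wg''$. In particular, $g''(u)$ is within a factor $e^{2W|u-s|}$ of $g''(s)$. Integration by parts gives
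$$g'(s)=\int_0^su\,g''(u)\,du-\int_s^1(1-u)\,g''(u)\,du .$$
At $s_0=1/(4W)\le1/4$, the first integral is at most $e^{1/2}s_0g''(s_0)/8$. The second, restricted to $[s_0,2s_0]$, is at least $e^{-1/2}s_0g''(s_0)/2$. So $g'(s_0)\le0$, and by symmetry $g'(1-s_0)\ge0$. Thus $g'$ has a zero in $[s_0,1-s_0]$, and at the nearest $s\in\mathcal T$ we have $|\mathbb EL|\le1$. Fix this $s$.

We use the Berry–Esseen theorem in the following form (van Beek, 1972). For independent centered variables $Y_j$ with total variance $\sigma^2$, the distribution function of $\sum_jY_j/\sigma$ is uniformly within $\sum_j\mathbb E|Y_j|^3/\sigma^3$ of the standard normal one. For $Y_j=X_j-\mathbb EX_j$ this bound is at most $2/\sigma_S$.

The normal density exceeds $0.24$ on $[-1,1]$. So if $\sigma_S\ge20$, then
$$\Pr[|X_S-\mathbb EX_S|\le20]\ge(40\cdot0.24-4)/\sigma_S\ge1/\tau_S .$$
If $\sigma_S<20$, Chebyshev's inequality gives $\Pr[|X_S-\mathbb EX_S|\le40]\ge3/4$. In both cases $|\theta+L|\le42W$ with probability at least $3/(4\tau_S)$. The lemma follows from $\psi(x)\ge e^{-|x|}$. ∎

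**Proof of Claim 4.4.** Let $r\in[-\pi,\pi]$ be $\omega X_j-\alpha_j$ reduced modulo $2\pi$, and let $d_j=1-|\phi_j(\omega)|^2+1/n$. By the choice of $\alpha_j$, we have $|\mathbb E\sin r|\le1/n$ and $\mathbb E[1-\cos r]\le d_j$. On $[-\pi,\pi]$ we have $r^2\le5(1-\cos r)$ and $|r-\sin r|\le r^2$. Therefore $\mathbb Er^2\le5d_j$ and $|\mathbb Er|\le6d_j$.

Since $m$ is an integer, $\chi_j=\mathbb Ee^{iV}$ for $V=mr+u(X_j-\mathbb EX_j)/\tau$. So
$$|\chi_j-1|\le|\mathbb EV|+\tfrac12\mathbb EV^2\le11m^2d_j+u^2\,\mathrm{Var}(X_j)/\tau^2 .$$
Summing over $S^*$ gives at most $11m^2(\Delta_{S^*}(\omega)^2+1)+u^2\le M^{49}$. ∎

## B Proofs from Section 5

Both reductions start from a graph with vertex set $[v]$, $v\ge3$, and edge set $E$. They use the numbers $g_a=a+2va^2\le3v^3$. For $a\ne b$, the sum $g_a+g_b$ determines $a+b$ and $a^2+b^2$, and hence the pair $\{a,b\}$. Since extra features never hurt, we only consider sets that use the whole budget.

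**Proof of Theorem 5.1.** We reduce from deciding whether the graph has a clique of size $h\le v$.

*Encoding the graph in a convex function.* Let $D=9v^6$, $\eta=1/(1000D^2)$ and $r_a=4+g_a/D\in(4,4.02)$. The $m=\binom v2$ products $r_ar_b$ lie in $(16,16.2)$ and are at least $3/D$ apart. List them as $x_1<\dots<x_m$, and put $x_0=6$. Let $F$ vanish on $(-\infty,x_0]$, be linear between consecutive points $x_e$, and satisfy
$$F(r_ar_b)=(r_ar_b)^2\big(1+\eta\,\mathbf 1[\{a,b\}\in E]\big).$$
If $\eta$ were $0$, the first slope would lie in $(25,26)$ and the later slopes would be $x_e+x_{e+1}\in(32,33)$. The term in $\eta$ moves each slope by at most $0.1/D$. So for $x\le x_m$,
$$F(x)=\sum_{e=0}^{m-1}f_e\,(x-x_e)^+\quad\text{with}\quad1/D\le f_e\le30 .$$

*The features.* Let $\Theta=1024$, $n=v+m+1$ and $\lambda=\eta/(Cn^4)$ for a large integer constant $C$. A $(q,r)$-feature is binary, and *fires* with probability $q$ under $Q$ and $qr$ under $P$. We use:

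- for each vertex $a$, a $(\lambda/r_a^2,\ r_a)$-feature;
- for each $0\le e<m$, a *hinge*, which is a $(\lambda f_e/R_e,\ R_e)$-feature with $R_e=\Theta/x_e\in[63,171]$;
- an *anchor*, with $P=(\frac1{2\Theta},1-\frac1{2\Theta})$ and $Q=(\frac12,\frac12)$.

The budget is $k=1+m+h$. All numerators and denominators are polynomial in $v$, and $W=7$.

For a set $S$ without the anchor, let $\Lambda=P_S/Q_S$ and $\Gamma(S)=\mathbb E_{Q_S}(\Lambda-\Theta)^+$. The features that do not fire contribute to $\Lambda$ a factor between $1-30n\lambda\ge3/4$ and $1$. So $\Lambda\ge3/4$ always, which gives $\mathrm{err}(S)\ge3/8$. Summing over the two values of the anchor gives
$$\mathrm{err}(S\cup\{\text{anchor}\})=\frac14+\frac{1-\Gamma(S)}{4\Theta}.$$
A near-optimal set therefore contains the anchor and nearly maximizes $\Gamma$.

*All hinges are needed.* An outcome contributes to $\Gamma$ at most its probability under $P_S$. So the outcomes in which at least $d$ features fire contribute at most $(30n\lambda)^d$ in total. For $\Lambda$ to exceed $\Theta$, at least five vertex features must fire if no hinge does, and at least two must fire if exactly one hinge does. Hence
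$$\Gamma(S)=\lambda^2\sum_{\text{hinges }e<e'\text{ in }S}f_ef_{e'}\Big(1-\frac{\Theta}{R_eR_{e'}}\Big)+O(n^3\lambda^3).$$
Each summand is at least $1/(2D^2)$. For large $C$, a set that omits a hinge thus has $\Gamma$ smaller, by at least $\lambda^2/(4D^2)$, than every set that contains all hinges.

*The vertices.* Now let $S$ consist of all hinges and a set $V$ of $h$ vertices. If at least two hinges fire, then $\Lambda\ge\frac34\cdot63^2>\Theta$, so $(\Lambda-\Theta)^+=\Lambda-\Theta$. The likelihood ratios of the vertex features are independent with mean $1$ under $Q_S$. These outcomes therefore contribute an amount $\Gamma_0$ that does not depend on $V$.

The outcome in which exactly the hinge $e$ and the vertices $a,b$ fire contributes $\lambda^3f_e(r_ar_b-x_e)^+/(r_ar_b)^2+O(n\lambda^4)$. In all other contributing outcomes, at least four features fire. Summing over $e$ and $\{a,b\}$,
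$$\Gamma(S)=\Gamma_0+\lambda^3\Big(\binom h2+\eta\,|E(V)|\Big)+O(n^4\lambda^4),$$
where $E(V)$ is the set of edges inside $V$. For large $C$, the last term is at most $\eta\lambda^3/4$ in absolute value.

So a set has error at least $\mathrm{OPT}+\eta\lambda^3/(8\Theta)$ unless it consists of the anchor, all hinges, and $h$ vertices spanning the largest possible number of edges. Since $\mathrm{OPT}\le1/2$, a $(1+\epsilon)$-approximation with $\epsilon=\eta\lambda^3/(8\Theta)=1/\mathrm{poly}(v)$ finds a clique of size $h$ if there is one. ∎

**Proof of Theorem 5.2.** We reduce from deciding whether the graph has a vertex cover of size $h<v$.

*Weights.* Let $A=7v^3$ and $t=2vA+2A$. Create an item of weight $A+g_a$ for each vertex $a$, and an item of weight $2vA-g_a-g_b$ for each edge $\{a,b\}$. All weights $w_j$ lie in $[1,t-1]$.

The vertex items together weigh less than $t$, and any two edge items weigh more than $t$. Since $A>6v^3$, a subset of weight $t$ consists of one edge and exactly two vertices. By the choice of the $g_a$, these vertices are the endpoints of the edge. Conversely, every such triple has weight $t$.

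Let $k=v+|E|-h$, and call a set of $k$ items *safe* if it has no subset of weight $t$. A set is safe exactly when the $h$ omitted items meet every such triple. An omitted edge can be replaced by one of its endpoints. So a safe set exists if and only if there is a vertex cover of size $h$.

*The features.* Let $\beta\ge4^{k+2}$ be a power of two. Below, $*$ denotes the remaining probability. Item $j$ becomes a feature with values $0,1,2$ and
$$P_j=(*,\ \beta^{-w_j},\ 0),\qquad Q_j=(\beta^{-t},\ \beta^{w_j-t},\ *).$$
We add an anchor with $P=(\beta^{-kt},*,0)$ and $Q=(\beta^{-2t},0,*)$. The budget is $k+1$. Put $e_0=\frac12\beta^{-(k+1)t}$.

A set without the anchor has error at least $e_0$, from the all-zero outcome. Now take the anchor and $k$ items. An outcome is possible under both labels only if the anchor is $0$ and every item is $0$ or $1$. Let $T$ be the set of items equal to $1$. The outcome has probability $\beta^{-(k+2)t+w(T)}$ under $Q$. Under $P$ it has probability $\beta^{-kt-w(T)}$ times a factor in $[2^{-k},1]$. Its contribution to the error is thus
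$$e_0\,\beta^{-|w(T)-t|}\ \text{ times a factor in }[2^{-k},1].$$

Hence $\mathrm{OPT}\le2^ke_0/\beta$ if a safe set exists. Every set other than the anchor together with a safe set has error at least $2^{-k}e_0$. The gap is $\beta/4^k$, while $N\le v^{O(1)}\log\beta$. Taking $\log_2\beta=v^c$ for a large constant $c=c(\gamma)$ proves the first statement.

For the second, take $\beta=4^{k+2}$, so that the gap is $16$. Let $\zeta=2^ke_0/(\beta n)$, where $n$ is the number of features. Replace each pair $(P,Q)$ by $((1-\zeta)P+\zeta Q,\ (1-\zeta)Q+\zeta P)$. The error of every decision rule changes by at most $n\zeta$, so the gap is still at least $15/2$. Now $W\le1+\ln(1/\zeta)=\mathrm{poly}(v)$. ∎
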